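# Settling of Weight and Activation Dynamics in Large Memristor Neural Networks with Positive Interconnections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network with ideal memristors, positive irreducible interconnections and bounded solutions is known to converge from almost every initial state. This does not say how long the transient lasts, or what remains of the property as the network grows. We study both questions for networks with nonnegative interconnections and uniformly bounded neuron fluxes and voltages. The initial voltages carry independent bounded errors with finite Fisher information. We prove that any such network with $n$ neurons settles, to a fixed accuracy and confidence, in time $O(n^{3/2}\ln n)$, and that the exponent $3/2$ is optimal. We then bound the expected activation of a neuron in terms of an effective resistance of the interconnection graph. For locally connected arrays this gives size-independent decay rates: $t^{-1/2}$ in one dimension, which is optimal, and $(\ln t)^{-1/2}$ in two. In three dimensions decay can fail. We construct an infinite space-invariant array and a nominal initial state for which, despite the errors, each neuron of a sublattice oscillates forever with high probability. The examples require an even error density, and their memductances are not bounded away from zero uniformly in the size.

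## 1. Introduction

A convergent neural network (NN) computes by relaxing to an equilibrium point (EP). Hirsch [2] distinguished the dynamics of the activations, that of the weights, and the joint *weight-activation dynamics*. Di Marco, Forti, Pancioni, Innocenti and Tesi [1] obtained a general convergence theorem of the third kind. They considered memristor NNs (MNNs) with strictly passive ideal memristors and positive irreducible interconnections. Under a slope condition ensuring boundedness, they proved that weights and activations converge outside a null set of initial states.

The motivation in [1] is real-time processing, for instance by large cellular arrays, and it is argued there that almost convergence is as good as convergence in practice. This raises two questions.

a) *How long does a typical transient last?* Excitatory rings with fixed weights are almost convergent, but they can oscillate for a time exponential in the number of neurons [6].

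b) *Do the neurons of an array become quiet at a rate independent of its size?* A theorem about null sets in each finite dimension gives no information on this.

Our starting point is a feature of MNNs found in [1]: the initial voltages enter the invariants of motion. An error in an initial voltage is therefore never forgotten, and acts as a permanent bias on the flux. We show that independent errors, however small, have strong consequences. For bounded MNNs with nonnegative interconnections, under the assumptions of Sect. 2, the results are as follows.

- The settling time is $O(n^{3/2}\ln n)$, whatever the graph and the memristor characteristics (Theorem 1).
- The expected activation of a neuron is at most a constant times $R^{-1/2}$, where $R$ is an effective resistance. In particular, it decays at a size-independent rate in every 1D or 2D array (Theorem 2).
- For even error densities, the exponent $3/2$ and the 1D rate are optimal (Theorem 3), and a 3D array can oscillate forever (Theorem 4). These examples use memristors that can be switched off; see Remark 3.

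The upper bounds come from two opposing estimates. A neuron that still moves at a late time must be very sensitive to the errors, while the average sensitivity to independent errors is limited. The 3D example uses majority votes to remove timing errors faster than they accumulate.

### 1.1 Preliminaries

Vectors are indexed by a finite or countable set and ordered componentwise, and $\mathbf 1$ is the vector of ones. We consider maps $F:\ell^\infty\to\ell^\infty$ whose components are $C^1$ functions of finitely many variables, and whose Jacobians have uniformly bounded absolute row sums. Such an $F$ is *cooperative* if $\partial F_i/\partial x_j\ge0$ for $i\ne j$.

For cooperative $F$ the *comparison principle* holds: if $\dot x\le F(x)$, $\dot y\ge F(y)$ and $x(0)\le y(0)$, then $x(t)\le y(t)$ for $t\ge0$. Moreover, the transition matrix $\Phi(t,s)$, $t\ge s$, of the linearization along a solution is nonnegative. Both facts follow by Picard iteration, after adding a multiple of the identity to make $F$ order preserving.

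## 2. MNN Model

Let $\mathfrak N$ be a finite or countable set of neurons, and let $\mathfrak C_i\subset\mathfrak N\setminus\{i\}$ be the finite set of neurons feeding neuron $i$. The model of [1] is

$$
\begin{aligned}
C_i\dot v_i&=-G_iv_i-\hat q_i'(x_i)v_i+\sum_{j\in\mathfrak C_i}\hat q_{ij}'(\varphi_{ij})v_j,\\
\dot x_i&=v_i,\qquad \dot\varphi_{ij}=v_j .
\end{aligned}\tag{1}
$$

The activations $v_i$ are the voltages on capacitors $C_i>0$. The variables $x_i$ and $\varphi_{ij}$ are the fluxes of the self-connection and interconnection memristors, and the weights are the memductances $\hat q'$. The constant $G_i\in\mathbb R$ is the sum of the passive and active conductances.

**Assumption 1.** The characteristics $\hat q_i,\hat q_{ij}$ are $C^1$ and nondecreasing, and $(|G_i|+\sup\hat q_i')/C_i$ is bounded in $i$. For some $L>0$, the numbers $c_{ij}=\sup\hat q_{ij}'/C_i$ satisfy $\sum_{j\in\mathfrak C_i}c_{ij}\le L$ for all $i$.

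We fix an arbitrary bounded *nominal state* $(\bar v,x^0,\varphi^0)$ and start (1) from

$$v_i(0)=\bar v_i+\xi_i,\qquad x_i(0)=x_i^0,\qquad \varphi_{ij}(0)=\varphi_{ij}^0 .$$

**Assumption 2.** The errors $\xi_i$ are independent. They have a common density $\rho\in C^1(\mathbb R)$ that vanishes outside $[-\sigma,\sigma]$ and has finite Fisher information $I=\int_{\rho>0}(\rho')^2/\rho$.

An example is $\rho(z)=\sigma^{-1}\cos^2(\pi z/2\sigma)$ on $[-\sigma,\sigma]$, for which $\sqrt I=\pi/\sigma$.

Integrating (1), as in the flux-charge method [1, 5], gives $\varphi_{ij}=x_j-x_j^0+\varphi_{ij}^0$ and

$$\dot x=v=F(x)+\xi,\qquad x(0)=x^0,\tag{2}$$

where

$$
\begin{aligned}
C_iF_i(x)={}&C_i\bar v_i-G_i(x_i-x_i^0)-\hat q_i(x_i)+\hat q_i(x_i^0)\\
&+\sum_{j\in\mathfrak C_i}\big[\hat q_{ij}(x_j-x_j^0+\varphi_{ij}^0)-\hat q_{ij}(\varphi_{ij}^0)\big].
\end{aligned}
$$

The map $F$ is cooperative and does not depend on $\xi$.

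**Assumption 3.** We have $|x_i(t)|\le B$ and $|v_i(t)|\le M$ for all $i$, all $t\ge0$ and all $\xi\in[-2\sigma,2\sigma]^{\mathfrak N}$.

By comparison, this holds for some $M$ whenever $\|x^0\|_\infty\le B$, $F(B\mathbf 1)\le-2\sigma\mathbf 1$ and $F(-B\mathbf 1)\ge2\sigma\mathbf 1$. The slope condition of [1, Property 1] gives these inequalities for large $B$. If there are finitely many types of neuron (incoming memristors included) and the nominal states are uniformly bounded, then $B$ and $M$ are independent of the network size.

## 3. Main Results on Settling

Define the *settling time* to accuracy $\varepsilon$ by

$$\mathcal T_\varepsilon=\inf\{t\ge0:\ \|x(s)-x(s')\|_\infty\le\varepsilon\ \text{ for all }s,s'\ge t\}.$$

After this time no memristor flux changes by more than $\varepsilon$.

**Theorem 1.** *Let an MNN with $n<\infty$ neurons satisfy Assumptions 1–3. Then its solution converges to an EP almost surely. For $\varepsilon>0$ and $t\ge2\varepsilon/\sigma$,*

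$$\mathbb P(\mathcal T_\varepsilon>t)\le\frac{4B\sqrt I\;n^{3/2}}{t}\Big(1+\ln\frac{2Mt}{\varepsilon}\Big).\tag{3}$$

*Proof.* See Sect. 4.2. ∎

For the second result, form a resistor network on $\mathfrak N$. Replace each interconnection by a two-terminal resistor of conductance $c_{ij}$, and ground each node through a conductance $1/(Lt^2)$. The effective resistance $R_o(t)$ between a node $o$ and ground is given by

$$\frac1{R_o(t)}=\inf_\psi\Big\{\sum_i\sum_{j\in\mathfrak C_i}c_{ij}(\psi_i-\psi_j)^2+\frac1{Lt^2}\sum_i\psi_i^2\Big\},\tag{4}$$

where $\psi$ ranges over finitely supported vectors with $\psi_o=1$. As $t\to\infty$, $R_o(t)$ increases to the resistance between $o$ and infinity.

We call the MNN a *$d$-dimensional array of radius $r$* if $\mathfrak N\subset\mathbb Z^d$ and $|i-j|_\infty\le r$ for all $j\in\mathfrak C_i$.

**Theorem 2.** *Let a finite or infinite MNN satisfy Assumptions 1–3. For every neuron $o$ and every $t>0$,*

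$$\mathbb E|v_o(t)|\le MB\sqrt{\frac{2LI}{R_o(t)}} .\tag{5}$$

*Hence $\mathbb E|v_o(t)|\to0$ if the resistance between $o$ and infinity is infinite. For an array of radius $r$ and $Lt\ge2$,*

$$\mathbb E|v_o(t)|\le C_rMBL\sqrt I\times\begin{cases}(Lt)^{-1/2},&d=1,\\ (\ln Lt)^{-1/2},&d=2,\end{cases}\tag{6}$$

*where $C_r$ depends only on $r$.*

*Proof.* See Sect. 4.3. ∎

In the next two theorems, $\rho$ is any **even** density satisfying Assumption 2. The networks and nominal states satisfy Assumptions 1 and 3. The constants $B,M,L$ and $c,\varepsilon_0>0$ depend only on $\rho$.

**Theorem 3.** *(a) For every large $n$ there are a ring of $n$ identical neurons and a nominal state such that $\mathbb P(\mathcal T_{\varepsilon_0}\ge cn^{3/2})\ge0.99$.*

*(b) For every large $t$ there are a 1D array of radius one, a nominal state and a neuron $o$ such that $\max_{t/2\le s\le t}\mathbb E|v_o(s)|\ge ct^{-1/2}$.*

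*Proof.* See Sect. 5.3. ∎

**Theorem 4.** *There is an array on $\mathbb Z^3$ of finite radius $r$, with identical neurons and with the same memristor on every ordered pair of distinct sites at distance at most $r$, that has the following property. For some bounded nominal state, some $P>0$ and some integer $H\ge1$,*

$$\mathbb P\Big((-1)^px_i\big((p+\tfrac12)P\big)\ge\varepsilon_0\Big)\ge0.99\quad\text{for all }i\in H\mathbb Z^3,\ p=1,2,\dots\tag{7}$$

*Consequently, each of these neurons fails to converge with probability at least $0.98$, and $\liminf_{t\to\infty}t^{-1}\int_0^t\mathbb E|v_i(s)|\,ds\ge\varepsilon_0/P$.*

*Proof.* See Sects. 5.4 and 5.5. ∎

**Remark 1.** Uncoupled copies of this array give an example in every dimension $d\ge3$. Thus, for even $\rho$, the activations vanish in mean in all $d$-dimensional arrays satisfying Assumptions 1–3 **if and only if $d\le2$**.

**Remark 2.** Theorems 1 and 2 require neither symmetry nor irreducibility. For instance, (6) applies to the hole-filling array of [1] with one constant for images of all sizes. A memristor dissipates the power $\hat q'v^2\le(\sup\hat q')M|v|$, so its expected dissipation obeys the same rates. Theorem 2 does not assert that the weights of an infinite array converge.

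**Remark 3.** In Theorems 3 and 4 the interconnection memductance vanishes outside an interval. Sect. 5.5 shows that small positive constants can be added to all the interconnection memductances without affecting the conclusions on the dynamics. The ring, and every finite box of the 3D array, then satisfy all the hypotheses of [1, Theorem 1]. The added constants depend on $n$ in the ring and on the site in the array, and their infimum is zero.

## 4. Proof of the Settling Estimates

The proof has three steps: 1) bound the average sensitivity to the errors; 2) compare the largest voltage with the total sensitivity; 3) localize this comparison around one neuron.

### 4.1 Average Sensitivity

Let $A(t)=(a_{ij}(t))=DF(x(t))$, so that $0\le a_{ij}\le c_{ij}$ for $j\in\mathfrak C_i$. Differentiating (2) with respect to $t$ and to $\xi_j$ gives

$$v(t)=\Phi(t,s)v(s),\qquad S_{ij}(t):=\frac{\partial x_i(t)}{\partial\xi_j}=\int_0^t\Phi_{ij}(t,s)\,ds\ge0 .\tag{8}$$

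For infinite networks, the second formula follows by dominated convergence in the Picard series for the difference quotients.

**Lemma 1.** *For every finitely supported $h$ and all $i,t$, we have $\mathbb E(S(t)h)_i\le B\sqrt I\,\|h\|_2$. The same holds if $\xi$ is replaced in (2) by $\xi+\alpha\mathbf 1$, where $|\alpha|\le\sigma$.*

*Proof.* The variables $\omega_j=-\rho'(\xi_j)/\rho(\xi_j)$ are independent, with mean zero and variance $I$. Integration by parts gives $\mathbb E(S(t)h)_i=\mathbb E[x_i(t)\sum_jh_j\omega_j]$. Now use $|x_i|\le B$ and the Cauchy–Schwarz inequality. ∎

### 4.2 Proof of Theorem 1

Put $K=B\sqrt I\,n^{3/2}$ and $W(s)=\sum_{i,j}S_{ij}(s)$. Lemma 1 gives $\mathbb EW(s)\le K$. Let $\eta=\varepsilon/t\le\sigma/2$, and note that $M\ge2\sigma$.

*The voltages become small at some instant.* Let $V(s)=\|v(s)\|_\infty$ and suppose that $V>\eta$ on $[0,t]$. By (8), $|v(s)|\le V(s')\Phi(s,s')\mathbf 1$ for $s'\le s$. Divide by $V(s')$ and integrate over $s'$ to obtain

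$$V(s)Y(s)\le W(s),\qquad\text{where } Y(s)=\int_0^s\frac{ds'}{V(s')} .$$

Thus $1/W\le\dot Y/Y$. Since $Y(t)\le t/\eta$ and $Y(t/2)\ge t/(2M)$, we get $\int_{t/2}^tds/W\le\ln(2M/\eta)$. By Cauchy–Schwarz,

$$\int_{t/2}^tW(s)\,ds\ge\frac{t^2}{4\ln(2M/\eta)} .$$

The integral on the left has expectation at most $Kt/2$. Markov's inequality therefore gives

$$\mathbb P\big(V>\eta\text{ on }[0,t]\big)\le\frac{2K}{t}\ln\frac{2M}{\eta}.\tag{9}$$

*The solution is then trapped.* Let $x^\alpha$ be the solution of (2) with errors $\xi+\alpha\mathbf 1$. It is nondecreasing in $\alpha$, and (9) applies to $x^{\pm\eta}$ as well.

Suppose that $\|\dot x^\eta(s_0)\|_\infty\le\eta$ for some $s_0\le t$. The point $z=x^\eta(s_0)$ satisfies

$$F(z)+\xi\le0\le F(z)+\xi+2\eta\mathbf 1,\qquad x(s_0)\le z\le x^{2\eta}(s_0).$$

Comparison with the constant function $z$ gives $x(s)\le z\le x^{2\eta}(t)$ for all $s\ge t$. The same argument with $x^{-\eta}$ gives a lower bound. Hence, outside an event of probability at most $(4K/t)\ln(2M/\eta)$,

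$$x^{-2\eta}(t)\le x(s)\le x^{2\eta}(t)\qquad\text{for all }s\ge t .$$

Integrating Lemma 1 over $\alpha\in[-2\eta,2\eta]$ gives $\mathbb E\|x^{2\eta}(t)-x^{-2\eta}(t)\|_1\le4\eta K$. So this norm exceeds $\varepsilon$ with probability at most $4K/t$, which proves (3).

Letting $t\to\infty$ and then $\varepsilon\to0$ along a sequence shows that $x(t)$ converges almost surely. Then the $\varphi_{ij}$ converge. So does $\dot x=F(x)+\xi$, and its limit must be zero. ∎

### 4.3 Proof of Theorem 2

Take $\psi$ as in (4). Replacing $\psi$ by $|\psi|$ does not increase the expression in braces, so assume $\psi\ge0$. Define

$$u_i(s)=\frac st\,\psi_i|v_i(s)|,\qquad h_i=\frac{\psi_i}t+\sum_{j\in\mathfrak C_i}c_{ij}(\psi_i-\psi_j)_+ .$$

Both vectors are finitely supported. For almost every $s\in[0,t]$ we have $\frac d{ds}|v|\le A|v|$, and hence

$$\dot u_i\le(Au)_i+\frac{\psi_i}t|v_i|+\frac st\sum_{j\in\mathfrak C_i}a_{ij}(\psi_i-\psi_j)|v_j|\le(Au)_i+Mh_i .$$

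Since $u(0)=0$ and $\Phi\ge0$, it follows that $|v_o(t)|=u_o(t)\le M(S(t)h)_o$. Lemma 1 gives $\mathbb E|v_o(t)|\le MB\sqrt I\,\|h\|_2$. By Cauchy–Schwarz and Assumption 1,

$$h_i^2\le2L\Big(\frac{\psi_i^2}{Lt^2}+\sum_{j\in\mathfrak C_i}c_{ij}(\psi_i-\psi_j)^2\Big).$$

Summing over $i$ and minimizing over $\psi$ proves (5).

For (6), place $o$ at the origin and put $N=Lt$. If $d=1$, take $\psi_i=(1-|i|/N)_+$. Both terms in (4) are then at most $C_rL/N$. If $d=2$, take

$$\psi_i=\Big(1-\frac{\ln(1+|i|_\infty)}{\ln N}\Big)_+ .$$

The first term in (4) is at most $C_rL(\ln N)^{-2}\sum_{|i|_\infty\le N+r}(1+|i|_\infty)^{-2}$, which is $O(L/\ln N)$. The second is $O(L/\ln^2N)$, because $\sum_i\psi_i^2=O(N^2/\ln^2N)$. Substituting in (5) proves (6). ∎

## 5. Slowly Settling and Oscillating MNNs

The construction has four steps: 1) compute the delay of a single switching front; 2) show that well separated fronts hardly interact; 3) control their arrival times in a chain and in a tree; 4) pack overlapping trees into $\mathbb Z^3$.

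Multiplying all fluxes, voltages and charges by a constant preserves the memductances, so we may assume $\sigma\le1/100$. Fix an odd integer $b\ge1$ and put $\kappa=1/(100b)$. Let $g$ be odd, $C^1$ and nondecreasing, with $g=1$ on $[\kappa,\infty)$. Choose

$$C_i=1,\quad G_i=0,\quad\hat q_i(x)=x,\quad\hat q_{ij}=g,$$
$$\varphi_{ij}^0=x_j^0,\qquad\bar v_i=-x_i^0+\sum_{j\in\mathfrak C_i}g(x_j^0).$$

Then (2) becomes

$$\dot x_i=-x_i+u_i+\xi_i,\qquad u_i=\sum_{j\in\mathfrak C_i}y_j,\qquad y_j=g(x_j).\tag{10}$$

We call $y_j$ the *output* of neuron $j$.

### 5.1 Fronts

A *rising front* is a nondecreasing $C^1$ function $x$ on $[0,\infty)$ that passes from below $-1/8$ to above $1/8$, with $\dot x\ge1/4$ whenever $|x|\le1/8$. We extend it by $x(0)$ to $t<0$. A *falling front* is the negative of a rising one.

The *crossing time* $T$ of a front is defined by $x(T)=0$. The output $g(x)$ equals $\pm1$ outside $[T-4\kappa,T+4\kappa]$. For a rising front and $0\le\eta\le1/10$,

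$$
\begin{aligned}
g(x(t)-\eta)&\ge g(x(t-4\eta))&&\text{for all }t,\\
g(x(t)-\eta)&=g(x(t))&&\text{if }|t-T|\ge\tfrac12 .
\end{aligned}\tag{11}
$$

The first line is immediate if $x(t)\ge1/8$ or $x(t-4\eta)\le-1/8$, and otherwise follows from the slope bound. The second holds because $|x(t)|\ge1/8$ for such $t$. For a falling front, (11) holds with $t+4\eta$ in place of $t-4\eta$.

For $|\xi|\le\sigma$ define

$$\theta(\xi)=\ln\int_{-\kappa}^{\kappa}\frac{g'(z)}{1+\xi-z}\,dz,\qquad\text{and put }\tau=\mathbb E\,\theta(\xi_i).$$

For every choice of $b$ and $g$ we have $1/2\le\theta\le1$ and $\theta'\le-1/2$. Hence

$$\tfrac14\operatorname{Var}\xi_i\le\operatorname{Var}\theta(\xi_i)\le\tfrac1{16}.\tag{12}$$

**Lemma 2.** *Let a neuron of (10) have $\beta\in\{1,b\}$ inputs and start at $x(0)=\xi-\beta$. Suppose that its inputs are the outputs of rising fronts with crossing times $T_1,\dots,T_\beta$. We also allow all inputs to be identically $1$, in which case we set $T_l=0$.*

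*(a) The solution is a rising front. Its crossing time satisfies*
$$T\ge\min_lT_l+\tfrac12,\qquad|T-\operatorname{median}(T_1,\dots,T_\beta)|\le\ln3\beta .$$

*(b) Along a chain $0\to1\to\dots\to N$ in which neurons $1,\dots,N$ are of this kind with $\beta=1$, the crossing times satisfy*
$$\Big|T_N-T_0-\sum_{l=1}^N\theta(\xi_l)\Big|\le1 .$$

*Proof.* (a) Set the total input $u$ equal to $-\beta$ for $t<0$. It is nondecreasing, and

$$\dot x(t)=\int_{(-\infty,t]}e^{s-t}\,du(s)\ge0 .\tag{13}$$

Suppose $|x(t)|\le1/8$ and $\dot x(t)<1/4$. Then (10) gives $|u(t)|<1/2$. But $u$ is an odd integer outside a set of measure at most $8\kappa\beta<0.1$, so $u(t-0.1)\le-1$. Now (13) gives $\dot x(t)\ge e^{-0.1}/2>1/4$, a contradiction. Since $x\to\xi+\beta$, the solution is a rising front.

Let $T_*$ be the median. We have $u\le-1$ before $T_*-4\kappa$ and $u\ge1$ after $T_*+4\kappa$. Therefore

$$-4\kappa\le T-T_*\le4\kappa+\ln\frac{\beta+1}{1+\xi}\le\ln3\beta .$$

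Finally, $x=\xi-\beta$ until $\min T_l-4\kappa$, and $u\le\beta$. Hence $T\ge\min T_l-4\kappa+\ln(2/1.01)$.

(b) Let $l\ge1$. By (a), the input of neuron $l$ already equals $1$ when $|x_l|\le\kappa$. At those times $x_l(s)=(1+\xi_l)(1-e^{T_l-s})$. Evaluate (13) for neuron $l+1$ at time $T_{l+1}$ and substitute $z=x_l(s)$. This gives

$$1+\xi_{l+1}=e^{T_l-T_{l+1}}(1+\xi_l)\,e^{\theta(\xi_l)} .$$

Take logarithms and sum over $1\le l<N$. The terms $\ln(1+\xi_l)$ telescope. The claim follows because $T_1-T_0\in[1/2,\ln3]$ and $\theta(\xi_N)\in[1/2,1]$. ∎

The symmetry $(x,\xi)\mapsto(-x,-\xi)$ gives the corresponding statements for falling fronts. Since $\rho$ is even, their delays have the same law.

### 5.2 Trains of Fronts

Fix an odd $m\ge1$. Consider an infinite rooted tree of neurons, with connections directed toward the root $o$. Neuron $i$ has a depth $d_i$, a *level* $k_i$ and a set of *labels* $J_i$, which is a residue class modulo $m^{k_i}$. At the root, $k_o=0$ and $J_o=\mathbb Z$. Each neuron is of one of two kinds, determined by its depth.

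- A *relay* has one input, with the same level and labels as itself. We set $\beta_i=1$.
- A *gate*, allowed only if $m\ge3$, has $mb$ inputs of level $k_i+1$. There are $b$ inputs for each of the $m$ classes modulo $m^{k_i+1}$ contained in $J_i$. We set $\beta_i=b$.

The neurons with $j\in J_i$ form a subtree, in which neuron $i$ has $\beta_i$ inputs.

Choose an integer starting depth $s_j$ for each $j\in\mathbb Z$. A label $j\in J_i$ is *pending* at $i$ if $d_i\le s_j$, and has *passed* $i$ otherwise. The *isolated wave* $x^j$ is the solution of (10) on the subtree of label $j$ with

$$x_i^j(0)=\begin{cases}\xi_i+(-1)^j\beta_i&\text{if $j$ has passed $i$},\\ \xi_i-(-1)^j\beta_i&\text{if $j$ is pending at $i$}.\end{cases}$$

Write $y_i^j$ and $u_i^j$ for its outputs and total inputs. If $j$ has passed $i$, then $x_i^j$ is constant. Otherwise Lemma 2 shows that $x_i^j$ is a front, rising for even $j$ and falling for odd $j$, with crossing time

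$$T_i^j\ge(s_j-d_i+1)/2 .\tag{14}$$

Fix $P\ge100$. Define the scheduled arrival times and their spacing by

$$a_i^j=jP-\tau d_i,\qquad\Delta_i=\Delta(d_i)=m^{k_i}P .$$

We require the starting depths to satisfy, for $j\in J_i$,

$$a_i^j\le\frac{\Delta_i}{20m}\ \text{ if $j$ has passed $i$},\qquad a_i^j\ge-\frac{\Delta_i}{20m}\ \text{ if $j$ is pending at $i$}.\tag{15}$$

The labels that have passed $i$ then form an initial segment of $J_i$ with a largest element $j$. For the full network we take the **deterministic** initial flux $x_i^0=(-1)^j\beta_i$.

**Lemma 3.** *Assume (15) and fix $p\ge1$. For each $i$, let $j(i)\le p<j'(i)$ be consecutive elements of $J_i$. Suppose that:*

*(i) for some $D$, the label $j'(i)$ has passed $i$ whenever $d_i>D$, and $80mb\sum_{d=0}^De^{-\Delta(d)/4}\le1$;*

*(ii) $|T_i^h-a_i^h|\le\Delta_i/(20m)$ whenever $h\in\{j(i),j'(i)\}$ is pending at $i$.*

*Then the solution of the full network satisfies $(-1)^px_o((p+\frac12)P)\ge1/40$. This remains true if continuous terms $\zeta_i(t)$ with $|\zeta_i|\le e^{-\Delta_i/4}$ are added to the right-hand sides of its equations.*

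*Proof.* We treat even $p$; the other case follows by reversing signs. For a pending label $h\in\{j(i),j'(i)\}$, put

$$\eta_i^h=4mb\,e^{-\Delta_i/4}+\sigma e^{1-(s_h-d_i)/2}.$$

Let $\delta_i^h$ be the sum of $4\eta^h$ over the depths from $d_i$ to $s_h$. For a label that has passed, put $\delta_i^h=0$. At every neuron $l$ upstream of $i$ with $h\in J_l$, the label $h$ is again $j(l)$ or $j'(l)$. So (i) gives $s_h\le D$, and then $\eta_i^h\le1/10$ and $\delta_i^h\le1$.

We claim that whenever $j=j(i)$ is even, with $j'=j'(i)$,

$$y_i(t)\ge\min\big\{y_i^j(t-\delta_i^j),\ y_i^{j'}(t+\delta_i^{j'})\big\}\qquad(t\ge0).\tag{16}$$

If $j'$ has passed $i$, the right-hand side is $-1$. This covers all depths beyond $D$, and we proceed by induction toward the root. Assume that $j'$ is pending at $i$, and write $\Delta=\Delta_i$ and $a=a_i^j$, so that $a_i^{j'}=a+\Delta$.

*Step 1: the input.* Let $l$ be an input of $i$ and let $h\in\{j(l),j'(l)\}$. By (ii), (15) and $P\ge100$, the function $y_l^h(t\pm\delta_l^h)$ equals $-(-1)^h$ for $0\le t\le a_i^h-\Delta/10$. It equals $(-1)^h$ for $t\ge\max\{0,a_i^h+\Delta/10\}$.

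If $i$ is a gate, its inputs form $m$ groups, with $j(l)=j-\alpha m^{k_i}$ for $\alpha=0,\dots,m-1$. For even $\alpha$, the induction hypothesis bounds each output below by a pulse that rises near $a-\alpha\Delta$ and falls near $a+(m-\alpha)\Delta$. For the $(m-1)/2$ odd values of $\alpha$, use $y_l\ge-1$. Group $0$ carries label $j$, and group $m-1$ carries label $j'$.

For $h\in\{j,j'\}$ consider the window

$$\mathcal W^h=[a_i^h-3\Delta/4,\ a_i^h+\Delta/2]\cap[0,\infty).$$

On this window, the $(m-1)/2$ even groups that do not carry $h$ have output $1$, so they compensate the odd groups. Hence

$$u_i(t)\ge u_i^j(t-\delta)\ \text{ on }\mathcal W^j,\qquad u_i(t)\ge u_i^{j'}(t+\delta')\ \text{ on }\mathcal W^{j'},$$

where $\delta,\delta'$ are the shifts of $j,j'$ at depth $d_i+1$. For a relay, these inequalities follow directly from (16) for its input.

*Step 2: the flux.* Let $z(t)=x_i^j(t-\delta)$ if $h=j$, and $z(t)=x_i^{j'}(t+\delta')$ if $h=j'$. On $\mathcal W^h$,

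$$\frac d{dt}(z-x_i)\le-(z-x_i)+e^{-\Delta/4}.$$

At all times $z-x_i\le3mb$.

If $\mathcal W^h$ is nonempty and begins at $0$, then $|a_i^h|\le3\Delta/4$. By (15), the label preceding $h$ in $J_i$ has then passed, and the one following it is pending. Thus $x_i^0=x_i^h(0)-\xi_i$, and $z(0)-x_i(0)\le\sigma$.

Whether or not the window begins at $0$, we obtain

$$x_i(t)\ge z(t)-4mb\,e^{-\Delta/4}-\sigma e^{-t}\qquad\big(t\ge0,\ |t-a_i^h|\le\Delta/2\big).\tag{17}$$

*Step 3: the output.* The error in (17) is at most $1/10$. If $h=j$ has passed $i$, then $z=\xi_i+\beta_i$, so $y_i=1$ at these times.

If $h$ is pending, then by (11) the error affects $g$ only within $1/2$ of the crossing time of $z$. At such times (14) gives $t\ge(s_h-d_i)/2-1$, so the error is at most $\eta_i^h$. By (11), it is absorbed by a further time shift of $4\eta_i^h$.

This proves (16) for $a-\Delta/2\le t\le a+3\Delta/2$. For the other $t\ge0$, its right-hand side is $-1$ by (ii) and (15). The induction is complete.

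Finally, apply (17) at the root with $h=p$ and $t=(p+\frac12)P$. There $z(t)\ge1/8$, so $x_o(t)\ge1/8-1/10=1/40$. ∎

### 5.3 Proof of Theorem 3

Take $m=b=1$ and a half-infinite chain of relays, indexed by depth. Put $s_j=\lfloor jP/\tau\rfloor-1$. Then (15) holds. For pending labels, Lemma 2(b) gives

$$|T_d^j-a_d^j|\le2+\Big|\sum_{l=d}^{s_j}\big(\theta((-1)^j\xi_l)-\tau\big)\Big|.\tag{18}$$

For large $P$ and $p\le P$, condition (i) of Lemma 3 holds with $D=s_{p+1}$.

(a) Take $P=\tau n/2$. Then $s_{j+2}=s_j+n$, so the initial fluxes are $n$-periodic. If the errors are also $n$-periodic, the chain solution is the periodic extension of the solution of a ring of $n$ neurons. Let

$$Z=\max_{\pm}\ \max_{N\le n}\Big|\sum_{l=0}^{N-1}\big(\theta(\pm\xi_l)-\tau\big)\Big|.$$

By (12) and Kolmogorov's inequality, $Z\le10\sqrt n$ with probability at least $0.99$. By periodicity, the right-hand side of (18) is at most $2+(j+2)Z$. On this event it is therefore at most $2+n/100\le P/20$, provided that $j+2\le\sqrt n/1000$ and $n$ is large.

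Lemma 3 now applies for all $1\le p\le\sqrt n/1000-3$. Since $P\ge n/4$, we obtain $\mathcal T_{1/40}\ge cn^{3/2}$.

(b) Use independent errors along the whole chain, with $P=40\sqrt t$ and $p=\lfloor t/P\rfloor-2$. For $j=p,p+1,p+2$, the sums in (18) have at most $2t$ terms. By Kolmogorov's inequality, all of them are at most $P/40$ in modulus with probability at least $5/8$.

On this event Lemma 3 applies to both $p$ and $p+1$. The integral of $\mathbb E|v_o|$ over $[(p+\frac12)P,(p+\frac32)P]$ is thus at least $1/32$. This interval has length $40\sqrt t$ and lies in $[t/2,t]$ for large $t$. ∎

### 5.4 A Tree That Keeps Time

Write $\|\cdot\|$ for the $L^{14}$ norm of a random variable. Let $\Sigma_N$ denote a sum of $N$ independent copies of $\theta(\xi_i)$.

**Lemma 4.** *There is $C_*\ge1$, depending only on $\rho$, with the following property. Let $N\ge0$, and let $X$ be independent of $\Sigma_N$ with $\|X-\mu\|\le\sqrt N$ for some number $\mu$. Let $b\ge3$, and let $Z$ be the median of $b$ independent copies of $X+\Sigma_N$. Then, for some number $\mu'$,*

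$$|\mu'-\mu-\tau N|\le C_*\sqrt N,\qquad\|Z-\mu'\|\le C_*\big(1+\sqrt{N/b}\big).$$

*Proof.* See Appendix A. ∎

Choose an odd integer $\ell\ge\max\{17,8C_*^2\}$ and set

$$m=\ell^3,\qquad b=\ell^5,\qquad\lambda=\ell^4,\qquad\Lambda=2\lambda,\qquad N_k=N_0\Lambda^k .$$

Then $mb=\lambda^2$ and $b/\Lambda\ge4C_*^2$. Put $t_b=1+\ln3b$. Choose the integer $N_0$ so large that

$$C_*\big(1+\sqrt{N_k/b}\big)+t_b\le\sqrt{N_k/\Lambda}\qquad(k\ge0).\tag{19}$$

The root is a gate of level $0$. Each input of a gate of level $k$ is the end of a chain of $N_k$ relays, fed by its own gate of level $k+1$. Gates of level $k$ therefore have depth $D_k=\sum_{h<k}(N_h+1)$. Constants $C,C'$ below may depend on $\rho,\ell,N_0$, but not on $P$ or on the starting depths.

*Concentration.* Consider an isolated wave with starting depth $s\ge0$, where $D_{k^*}\le s<D_{k^*+1}$. For $k\le k^*$, let $X_k$ be its crossing time at a gate of level $k$.

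By Lemma 2, for $k<k^*$ the variable $X_k$ is within $t_b$ of the median of $b$ independent copies of $X_{k+1}+\Sigma_{N_k}$, whose two summands are independent. Likewise, $X_{k^*}$ is within $t_b$ of the median of $b$ independent copies of $\Sigma_{s-D_{k^*}}$. Lemma 4, (19) and downward induction give numbers $\mu_k$ such that

$$\|X_k-\mu_k\|\le\sqrt{N_k/\Lambda}\quad(k\le k^*),$$
$$|\mu_k-\mu_{k+1}-\tau N_k|\le C_*\sqrt{N_k}\quad(k<k^*),$$
$$|\mu_{k^*}-\tau(s-D_{k^*})|\le C_*\sqrt{N_{k^*}} .$$

Let $E(s)=\mathbb EX_0$. Summing the geometrically growing errors gives $|\mu_k+\tau D_k-E(s)|\le C\Lambda^{k/2}$. Within the chains, apply Lemma 2(b) and the bound $\|\Sigma_N-\tau N\|\le C\sqrt N$. We obtain

$$\|T_i+\tau d_i-E(s)\|\le C\Lambda^{k_i/2}\qquad(d_i\le s+1),\tag{20}$$

with the convention $T_i=0$ at depth $s+1$. In particular, the fluctuation at the root stays bounded, however far the wave has travelled.

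*Choice of the starting depths.* We have $E(0)\le t_b$, and $E(s)\to\infty$ by (14). In a rising wave started at depth $s+1$, the outputs at that depth equal $1$ from time $t_b$ on. At that time all shallower fluxes are at least their initial values. Comparison with the wave started at depth $s$ gives $E(s+1)\le E(s)+t_b$.

For $j\ge1$, let $s_j$ be the first $s\ge0$ with $E(s)\ge jP$. Then $|E(s_j)-jP|\le t_b$, and (20) becomes

$$\|T_i^j-a_i^j\|\le C\Lambda^{k_i/2}\qquad(j\in J_i,\ j\ge1,\ d_i\le s_j+1).\tag{21}$$

For $j\le0$, let $s_j=-1$.

If $j$ is pending at $i$, then $T_i^j\ge0$, so $a_i^j\ge-C\Lambda^{k_i/2}$. If $j\ge1$ has passed $i$, use (21) at depth $s_j+1$. Since $a_i^j$ decreases with depth and the level does not, this gives $a_i^j\le C\Lambda^{k_i/2}$. For $j\le0$ we have $a_i^j\le0$. As $\sqrt\Lambda\le m$, condition (15) holds for all large $P$.

*The hypotheses of Lemma 3.* Fix $p\ge1$. For $k_i\ge2$,

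$$a_i^{j'(i)}\le(p+m^{k_i})P-\tau N_{k_i-2}.$$

Since $\Lambda>m$, this is less than $-\Delta_i$ at all sufficiently high levels. There $j'(i)$ has passed, by (15). Moreover,

$$\sum_{d\ge0}e^{-\Delta(d)/4}\le\sum_{k\ge0}N_0\Lambda^ke^{-m^kP/4},$$

which tends to zero as $P\to\infty$. Hence (i) holds for large $P$, for all $p$.

There are at most $N_0(\lambda^2\Lambda)^k$ neurons of level $k$. By (21) and Markov's inequality, (ii) fails with probability at most

$$2\sum_{k\ge0}N_0(\lambda^2\Lambda)^k\Big(\frac{20mC\Lambda^{k/2}}{m^kP}\Big)^{14}=\frac{C'}{P^{14}}\sum_{k\ge0}\Big(\frac{256}{\ell^2}\Big)^k .$$

This bound does not depend on $p$, and it is below $0.01$ for large $P$. Thus (7) holds at the root of the tree, with $\varepsilon_0=1/40$.

### 5.5 Proof of Theorem 4

*Sharing the trees.* Introduce a gate $(k,z,w)$ for every $k\ge0$, $z\in\mathbb Z^3$ and $w\in\{0,\dots,\lambda^k-1\}^2$. Feed it from the $\lambda^2=mb$ gates

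$$\big(k+1,\ \lfloor z/\Lambda\rfloor+(2,2,2),\ w+\lambda^k\alpha\big),\qquad\alpha\in\{0,\dots,\lambda-1\}^2,$$

each through a separate chain of $N_k$ relays.

The base-$\lambda$ digits of $w$ record the successive choices of $\alpha$. The neurons upstream of any gate of level $0$ therefore form a copy of the tree of Sect. 5.4. The place of a neuron in that tree does not depend on the chosen root, so its initial flux is well defined. Hence (7) holds at every gate of level $0$.

*Placement.* Put the gate $(k,z,w)$ at the lattice point

$$2^k(1,1,1)+2^{k+1}\big[\lambda^kz+(w_1,\,w_2,\,w_1+w_2)\big].$$

Join each feeding gate to it by three segments, changing the first, second and third coordinates in turn. This path has length between $\Lambda^k$ and $C\Lambda^k$; the lower bound comes from the offset $(2,2,2)$. Spread the $N_k$ relays evenly over its lattice points. Connected neurons are then at bounded distance, and each chain puts boundedly many relays at a point.

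Next, each lattice point lies on boundedly many paths. On a segment of a path into a gate of level $k$, each of the two fixed coordinates is an odd multiple of $2^k$ or of $2^{k+1}$. This leaves at most six values of $k$ for a given point. For each $k$ there are boundedly many choices of $z$, since the point is within $C\Lambda^k$ of $2\Lambda^kz$. Given $k$, $z$, $\alpha$ and the direction of the segment, the fixed coordinates determine two of $w_1,w_2,w_1+w_2$, and hence $w$.

So each point carries at most $H_0^3$ neurons, for some integer $H_0$. Replace each point by a block of side $H_0$ and put its neurons at distinct sites, with any gate of level $0$ at the lowest corner. All connections now have length at most some $r$. After a translation, the gates of level $0$ occupy $H\mathbb Z^3$, where $H=2H_0$.

*Space invariance.* Put a neuron with $x_i^0=0$ and $\bar v_i=0$ at every unused site. Let $\nu=(2r+1)^3$. The solutions of (10) satisfy $|x_i|\le\nu$ for all errors in $[-2\sigma,2\sigma]$.

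Now install the memristor $g$ on every missing ordered pair of distinct sites at distance at most $r$, with initial flux $\varphi_{ij}^0=x_j^0+\nu+1$. Keep $\bar v$ unchanged. Along the solution already constructed, each new flux stays at least $1$, where $g'=0$. By uniqueness, this is also the solution of the complete space-invariant array. The nominal state is bounded, Assumptions 1 and 3 hold, and (7) is proved.

For each $p$, with probability at least $0.98$ the flux $x_i$ changes by at least $2\varepsilon_0$ between the times $(p+\frac12)P$ and $(p+\frac32)P$. Summing over $p$ gives the bound on the time average. By the reverse Fatou lemma, infinitely many such changes occur with probability at least $0.98$. ∎

To justify Remark 3, replace $\hat q_{ij}(\varphi)$ by $g(\varphi)+\gamma_i\varphi$, where $\gamma_i=e^{-\Delta_i/4}/(2\nu^2)$. Take $\Delta_i=P$ at unused sites, and $\nu=2$ for the ring and the chain. This adds $\zeta_i=\gamma_i\sum_{j\in\mathfrak C_i}(x_j-x_j^0)$ to (10). The cube $\|x\|_\infty\le\nu$ remains invariant and $|\zeta_i|\le e^{-\Delta_i/4}$ on it, so Lemma 3 still applies. The slope condition of [1] holds because $\nu\gamma_i<1$.

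## 6. Discussion

**Remark 4.** The theorem of [1] rests on Hirsch's convergence theorem for cooperative systems [3]. Neither that theorem nor its infinite-dimensional version [4] gives a settling time, and the compactness assumed in [4] is not available for infinite arrays in $\ell^\infty$. Sontag [18] gives finite-time alignment estimates for the linearization along a trajectory, under uniform positivity. The Lyapunov results for non-ideal memristors in [19] impose matrix stability conditions on the interconnections. The proofs in Sect. 4 use only the cooperativity of (2) and the stated bounds. They therefore apply to general cooperative systems with independent random constant inputs.

**Remark 5.** The closest work to Theorems 1 and 3(a) is by Horikawa and Kitajima. Using a kinematic approximation and simulations, they found exponentially long transients in unidirectional rings [6], and a growth of order $n^{3/2}$ under random biases [7]. The ring mechanism and its exponent are theirs. Theorem 3(a) gives a rigorous version. Theorem 1 shows that, under Assumptions 1–3, no other architecture is slower by more than a logarithmic factor.

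**Remark 6.** Gallay and Slijepčević [8] found a similar distinction between $d\le2$ and $d\ge3$ for extended systems with a local energy balance; see [9] for lattices. No energy is assumed here, and the interconnections may be one-way. The periodic solutions allowed in [8] are spatially localized, whereas the oscillation in Theorem 4 occupies a set of positive density.

**Remark 7.** Several of the tools adapt classical ideas. Lemma 1 is a form of the random-field estimate of Imry and Ma [10] and Aizenman and Wehr [11]. Bounding a time derivative by a small change of clock speed appears in [12], and a related device excludes periodic behavior in 1D particle systems [13]. The logarithmic cutoff is familiar from Mermin–Wagner arguments [14]. Sect. 5 uses majority restoration [16], trees of finite resistance inside $\mathbb Z^3$ [15], the exchange of amplitude errors for shifts of a front [17], and the standard multiplication of frequency by adding phase-shifted square waves.

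## 7. Conclusion

For bounded MNNs with nonnegative interconnections, independent initial voltage errors satisfying Assumption 2 make almost convergence quantitative. The worst settling time is of order $n^{3/2}$ up to a logarithm, and 1D and 2D arrays become quiet in mean at size-independent rates. In 3D, a suitably programmed infinite array can keep oscillating. We have not determined whether the logarithm in (3) is needed, whether the 2D rate is optimal, or whether the examples can be built with a uniform positive lower bound on the memductances.

## Appendix A

We prove Lemma 4. The case $N=0$ is trivial. By (12) and $1/2\le\theta\le1$, all constants below depend only on $\rho$, and not on $b$ or $g$.

Let $U=(X+\Sigma_N-\mu-\tau N)/\sqrt N$. Hoeffding's inequality for $\Sigma_N$ gives $\|U\|\le C_1$. Let $u_0$ be a median of the law of $U$, so that $|u_0|\le2C_1$. Put $\mu'=\mu+\tau N+u_0\sqrt N$, which satisfies the first inequality of the lemma.

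Let $\hat U$ be the median of $b$ independent copies of $U$. If $|\hat U-u_0|>z$, then at least half of the copies are farther than $z$ from $u_0$. Hence

$$\mathbb P(|\hat U-u_0|>z)\le2^b\,\mathbb P(|U-u_0|>z)^{b/2}\le(C_2/z)^{7b}.\tag{22}$$

With probability at least $1/2$ we have $|X-\mu|\le2\sqrt N$. Condition on such a value of $X$ and apply the Berry–Esseen theorem to $\Sigma_N$. For $0<z\le1$, each of the intervals $(u_0,u_0+z]$ and $[u_0-z,u_0)$ then contains $U$ with unconditional probability at least $c_1z-C_3/\sqrt N$. Therefore, for suitable $c_2,C_4>0$,

$$\mathbb P\big(\pm(U-u_0)>z\big)\le\tfrac12-c_2z\qquad(C_4/\sqrt N\le z\le1).$$

If $N\ge C_4^2$, Hoeffding's inequality gives

$$\mathbb P(|\hat U-u_0|>z)\le2\exp\big(-2bc_2^2\min\{z,1\}^2\big)\qquad(z\ge C_4/\sqrt N).\tag{23}$$

Integrate $14z^{13}\,\mathbb P(|\hat U-u_0|>z)$ over $z>0$. Use the trivial bound for $z<C_4/\sqrt N$, then (23) up to $\max\{1,2C_2\}$, and (22) beyond. Since $7b>14$, this yields

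$$\|\hat U-u_0\|\le C_5\big(N^{-1/2}+b^{-1/2}\big).$$

If $N<C_4^2$, the same bound follows from (22) alone, after increasing $C_5$. Multiplying by $\sqrt N$ completes the proof. ∎
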